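\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ric}{Ric}
\DeclareMathOperator{\Scal}{Scal}
\DeclareMathOperator{\dv}{div}

\title{Asymptotically Normal Estimation of\\ Non-Constant Network Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent distance models explain the ties in a network by placing its nodes on a manifold. Wilkins-Reeves and McCormick gave an asymptotically normal estimator of the curvature of this manifold. It assumes that the curvature is constant and that large cliques sit at the corners of a triangle and at the exact midpoint of one side. We remove these requirements. On an unknown $p$-dimensional manifold whose metric has $s+2$ derivatives, $s\ge (p+1)/2$, we estimate the mean sectional curvature at the latent position of a given node from the adjacency matrix alone. The studentized estimator is asymptotically standard normal, uniformly over the model. We also show that the minimax rate for $n$ nodes is exactly $n^{-\min\{1/2,\;2s/(2s+p+5)\}}$. The confidence intervals attain this rate for $s>(p+5)/2$, and attain it up to an arbitrarily slowly growing factor otherwise. As an application we obtain a chi-squared test of constant curvature.
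\end{abstract}

\section{Introduction}

A network on $n$ nodes is recorded by its adjacency matrix $A$, with $A_{ij}=1$ when nodes $i$ and $j$ share a tie. Latent distance models \citep{hoff} account for the pattern of ties by giving each node an unobserved position $Z_i$ on a Riemannian manifold $\M$ of dimension $p$, together with an unobserved gregariousness $\nu_i\le 0$. In the version studied here, $A_{ii}=0$ and the ties $A_{ij}=A_{ji}$ are conditionally independent with probabilities
\begin{equation}\label{eq:model}
P_{ij}=\exp\{\nu_i+\nu_j-d(Z_i,Z_j)\}.
\end{equation}
The curvature of $\M$ affects whether the network looks clustered or tree-like, and a large network may look clustered in one region and tree-like in another.

\citet{wrm} estimate curvature from the three sides and one median of a triangle. Their main theorem (Theorem 4 there) shows that the estimator inherits asymptotic normality from the four distance estimates. They obtain these estimates from cliques of size $\ell=o(\sqrt n)$, which gives an error of order $1/\ell$. One clique must lie at the exact midpoint of two others. The curvature must also be constant, since otherwise the target is the curvature of a model space fitted to the triangle. Their own data analysis finds non-constant curvature, and they name consistent node-level curvature as a direction for further work.

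We study the curvature at a node. Let $\kappa(z)=\Scal(z)/\{p(p-1)\}$ be the average of the sectional curvatures at $z$. This is the Gaussian curvature when $p=2$, and it is the usual parameter on a sphere, a Euclidean space or a hyperbolic space. Our target is $\kappa(z_1)$, where $z_1$ is the position of node $1$. The guiding observation is that the curvature near $z_1$ alters the length of every geodesic passing near $z_1$. Ties between distant nodes on opposite sides of $z_1$ are therefore informative, and they far outnumber the ties close to $z_1$.

We make three contributions. First, we derive a curvature equation that holds for variable curvature and uses no midpoints (Theorem~\ref{thm:equation}). Second, we turn it into an estimator with a standard error and prove a uniform central limit theorem centered at $\kappa(z_1)$ (Theorem~\ref{thm:main}). No cliques are needed. Tuned for accuracy, the estimator has error
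\begin{equation}\label{eq:rate}
O_P\bigl(|\nabla\kappa(z_1)|\,n^{-1/2}+\varrho_n\bigr),\qquad \varrho_n=n^{-2s/(2s+p+5)},
\end{equation}
when the metric is $C^{s+2}$ with $s\ge(p+1)/2$. Under constant curvature this is $O_P(n^{-1+\varepsilon})$ for any chosen $\varepsilon>0$. Third, we prove that neither term in \eqref{eq:rate} can be improved (Theorem~\ref{thm:lower}).

Section~\ref{sec:lit} reviews related work. Section~\ref{sec:methods} develops the method and states the results, and Section~\ref{sec:test} applies them to testing. Section~\ref{sec:discussion} discusses limitations. All proofs are in the appendix.

\subsection{Literature Review}\label{sec:lit}

Inference on latent network geometry has concentrated on constant curvature. \citet{lubold} use cliques to test among the three simply connected geometries. \citet{wrm}, the work closest to ours, add a smooth estimating equation and its limit distribution. \citet{li} prove convergence rates for the maximum likelihood estimator of a constant negative curvature.

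A second literature allows a general manifold and recovers distances. \citet{filn} and \citet{fmr} work with noisy distance measurements. \citet{hjm} recover all pairwise distances from a dense random geometric graph to accuracy $n^{-2/(p+5)}$ up to logarithms, under bounded curvature, and they allow an unknown link function. These distance bounds do not provide a limit distribution for curvature.

Variable curvature has been estimated from other kinds of data. \citet{hb} consistently estimate scalar curvature from the volumes of balls in a sampled metric space. \citet{hoorn} and \citet{hb2} prove convergence of discrete curvatures in geometric graphs with a shrinking connection radius. For such graphs, \citet{hns} prove a central limit theorem for an integrated curvature statistic, centered at its expectation. \citet{al} obtain minimax rates for curvature when the coordinates of an embedded point cloud are observed. We know of no earlier limit distribution or minimax rate for the curvature at a node of a latent distance model.

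Several of our tools are borrowed. The weights adapt filtered back-projection \citep{natterer}, whose statistical theory for linear problems with a known design is developed by \citet{kt} and \citet{cavalier}; see \citet{mnp} for normal limits in the geodesic setting. Linearizing distances along geodesics is standard in travel time tomography \citep{sharafutdinov}, and functions that are constant along geodesics and have prescribed averages over directions appear in \citet{pu}. Our first rough estimate follows the neighborhood smoothing of \citet{zlz}. Locating nodes by their ties to clusters is in the spirit of \citet{hjm}, and the last stage is a one-step correction in the sense of \citet{lecam}.

\section{Methods}\label{sec:methods}

We first describe the model and derive a deterministic relation between curvature and distances. We then define the estimator and state its properties. The preliminary estimates it requires are constructed in Section~\ref{sec:pilot}.

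\subsection{Geometric Environment}

Fix $p\ge2$, $s\ge (p+1)/2$ and $L\ge1$, which we treat as known. Write $B_t$ for the open Euclidean ball of radius $t$ about $0$. The $C^t$ norm controls the derivatives up to order $\lceil t\rceil-1$ and the H\"older constant, with exponent $t+1-\lceil t\rceil$, of the highest ones. Let $\cP$ be the class of models \eqref{eq:model} with the following properties.
\begin{itemize}
\item (A1) (\textbf{Local Smoothness}) $\M$ is complete and connected. Some chart maps a neighborhood of $z_1$ onto $B_{1/L}$ and $z_1$ to $0$. In this chart the metric tensor satisfies $g\ge I/L$ and $\|g\|_{C^{s+2}}\le L$.
\item (A2) (\textbf{Positions}) $Z_1=z_1$, and $Z_2,\dots,Z_n$ are iid from a law $F_Z$ whose density in that chart lies between $1/L$ and $L$. The support of $F_Z$ has diameter at most $L$. Every ball of radius $t\le 1/L$ centered on the support has mass at least $t^p/L$.
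\item (A3) (\textbf{Gregariousness}) $\nu_i\in[-L,0]$ for all $i$.
\end{itemize}
The manifold, the chart, $F_Z$ and all latent variables are unknown. The density need not be continuous, and the $\nu_i$ may depend arbitrarily on the positions.

Constants $c,C>0$ depend only on $(p,s,L)$ unless stated otherwise. ``With high probability'' means with probability tending to one uniformly over $\cP$, and the symbols $O_P$ and $o_P$ are uniform in the same way. We use three scales,
\[
\epsilon=(\log n/n)^{1/2},\qquad b=(\log n/n)^{1/(s+p+2)},\qquad \eta=n^{-1/p}\log n .
\]

\subsection{Identifying Curvature}\label{sec:identify}

We will work in a chart built from the graph. In that chart the metric loses one derivative, and removing the $\nu_i$ leaves an unknown additive function $\phi$ of position. The next definition allows for both effects. Fix $r,C_0>0$, on which the constants of this subsection may depend, and put
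\[
X=\{x:|x|\le r\},\qquad Y=\{y:2r\le|y|\le 7r\}.
\]

\begin{definition}
A metric $g$ and a function $\phi$ on $B_{25r}$ form an \emph{admissible pair} if:
\begin{itemize}
\item (B1) $0.9|\xi|\le|\xi|_g\le1.1|\xi|$ for all tangent vectors $\xi$, and $\|g\|_{C^{s+1}}$, $\|\Ric_g\|_{C^s}$ and $\|\phi\|_{C^{s+2}}$ are at most $C_0$.
\item (B2) For $|x|\le 8r$, $\exp_x$ maps $\{|\xi|_g<12r\}$ diffeomorphically onto the metric ball of radius $12r$ about $x$. The map $\exp_x\xi$ and its inverse $\log_xy$ have $C^{s+1}$ norm at most $C_0$, jointly in their two arguments.
\end{itemize}
The \emph{adjusted distance} of the pair is $D(x,y)=d_g(x,y)+\phi(x)+\phi(y)$.
\end{definition}

Since $\partial_x d_g^2(x,y)=-2g(x)\log_xy$, and symmetrically in $y$, the function $D$ has bounded $C^{s+2}$ norm on a fixed neighborhood of $X\times Y$.

Take an admissible reference pair $(g_0,\phi_0)$ and a small bandwidth $h$. We build a weight function from $g_0$, to which all geometric notions in the construction refer. Fix a smooth radial kernel $K$, supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Write $K(x)=\int_{\R^p}e^{i\omega\cdot x}\widetilde K(|\omega|)\,d\omega$ and define the filter
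\begin{equation}\label{eq:filter}
\Phi(|t|)=\frac{(p-1)|S^{p-1}|}{|S^{p-2}|}\int_{\R^{p-1}}e^{i\omega\cdot t}\,|\omega|^3\,\widetilde K(|\omega|)\,d\omega,\qquad t\in\R^{p-1},
\end{equation}
where $|S^j|$ is the area of the unit $j$-sphere and $|S^0|=2$. With $G=g_0(0)^{1/2}$, put
\[
k_h(x)=h^{-p}K(Gx/h),\qquad \Sigma=\nabla^2k_h-(\tr\nabla^2k_h)\,g_0-k_h\Ric .
\]
The tensor $\Sigma$ is the adjoint of the linearized scalar curvature applied to $k_h$.

Let $u(x)=-\log_x0$ be the radial vector field. For a unit vector $v$ at $x$, let $\zeta(x,v)=|u-\langle u,v\rangle v|$. This measures how far the geodesic through $(x,v)$ passes from the origin. Let $\E_v$ denote the average over unit vectors at $x$, and identify vectors with covectors. Fix a smooth cutoff $\chi$, compactly supported in $B_r$ and equal to one on $B_{r/2}$. Define
\begin{gather*}
\lambda_0(x,v)=\chi(x)\,h^{-p-2}\,\Phi\bigl(\zeta(x,v)/h\bigr),\qquad \Xi=\Sigma-\E_v[\lambda_0\,v\otimes v],\\
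\lambda(x,v)=\lambda_0(x,v)+\tfrac p2\bigl\{(p+2)\,\Xi(v,v)-\tr\Xi\bigr\}.
\end{gather*}
Finally, fix a smooth probability density $\varpi(|\xi|)$ on $\R^p$ supported in $4r<|\xi|<5r$. For $(x,y)\in X\times Y$ set
\begin{gather}
v(x,y)=-\frac{\log_xy}{d_{g_0}(x,y)},\qquad \mu(x,y)=\det g_0(x)\;\varpi\bigl(d_{g_0}(x,y)\bigr)\,\bigl|\det\partial_y\log_xy\bigr|,\nonumber\\
w(x,y)=-\frac{2}{p(p-1)}\,\dv_x\bigl\{\lambda(x,v(x,y))\,\mu(x,y)\,v(x,y)\bigr\},\label{eq:w}
\end{gather}
where $\dv_x$ is the coordinate divergence.

\begin{theorem}[Local Curvature Equation]\label{thm:equation}
Let $(g,\phi)$ and $(g_0,\phi_0)$ be admissible, with adjusted distances $D$ and $D_0$, and let $\delta=\|D-D_0\|_{C^1(X\times Y)}$. For $h\le c$,
\begin{equation}\label{eq:curv}
\Bigl|\kappa_g(0)-\kappa_{g_0}(0)-\iint_{X\times Y}w\,(D-D_0)\Bigr|\le C\bigl(h^s+h^{-3}\delta^2+\delta^{2s/(s+1)}\bigr).
\end{equation}
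Moreover $\|w\|_\infty\le Ch^{-p-2}$, $\|w\|_1\le Ch^{-3}$, $\|w\|_2^2\le Ch^{-p-5}$, and
\begin{equation}\label{eq:margins}
\int_X\Bigl(\int_Y|w|\,dy\Bigr)^2dx+\int_Y\Bigl(\int_X|w|\,dx\Bigr)^2dy\le Ch^{-p-4}\log(1/h).
\end{equation}
\end{theorem}

The proof is in Section~\ref{pf:equation}. Equation~\eqref{eq:curv} takes the place of the midpoint equation of \citet{wrm}. Its left side is linear in $D$, and the unknown $\phi$ needs no separate correction. The bound on $\|w\|_2$ will determine the variance. It holds because $\lambda_0$ varies slowly along geodesics, so the derivative in \eqref{eq:w} costs no power of $h$. The smaller bound \eqref{eq:margins} will make the position errors of nodes other than node $1$ negligible.

\subsection{Estimating Curvature}\label{sec:estimate}

Section~\ref{sec:pilot} constructs a chart around $z_1$ in which node $i$ has coordinates $x_i$. For the pairs of nodes that we use, the model becomes
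\begin{equation}\label{eq:chartmodel}
P_{ij}=\exp\{\alpha_i+\alpha_j-D(x_i,x_j)\},
\end{equation}
where $D$ is the adjusted distance of an admissible pair. That section also supplies:
\begin{itemize}
\item two estimates $\bar x_i$ and $\hat x_i$ of $x_i$, with $\bar x_1=0$, and an estimate $\hat\alpha_i$ of $\alpha_i$;
\item an estimate $\widehat\Omega$ of the covariance matrix of $\hat x_1$;
\item an admissible pilot $(\hat g,\hat\phi)$ with adjusted distance $\widehat D$;
\item node sets $\cI$ and $\cJ$, with $\bar x_i\in X$ for $i\in\cI$ and $\bar x_j\in Y$ for $j\in\cJ$, whose mutual ties have not yet been used.
\end{itemize}

For a bandwidth $t$ and $x\in X$, consider fitting a polynomial of degree $\lceil s\rceil+1$ by least squares to responses at those $\bar x_i$, $i\in\cI$, that lie within distance $t$ of $x$. Let $\ell^t_i(x)$ be the weight of response $i$ in the fitted value at $x$. Define $\ell_j^t(y)$ for $j\in\cJ$ and $y\in Y$ in the same way. With $w$ built from $g_0=\hat g$, put
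\[
W_{ij}=\iint_{X\times Y} w(x,y)\,\ell^\eta_i(x)\,\ell^\eta_j(y)\,dx\,dy,\qquad \widehat P_{ij}=\exp\{\hat\alpha_i+\hat\alpha_j-\widehat D(\hat x_i,\hat x_j)\}.
\]
The weights use $\bar x_i$ and the fitted probabilities use $\hat x_i$. This keeps the weights independent of the position errors in the residuals. With $\hat\gamma=\partial\kappa_{\hat g}(0)$, the estimator and its variance estimate are
\begin{align}
\hat\kappa&=\kappa_{\hat g}(\hat x_1)+\sum_{i\in\cI,\,j\in\cJ}W_{ij}\Bigl(1-\frac{A_{ij}}{\widehat P_{ij}}\Bigr),\label{eq:estimator}\\
\hat\sigma^2&=\hat\gamma^\top\widehat\Omega\,\hat\gamma+\sum_{i\in\cI,\,j\in\cJ}W_{ij}^2\,\frac{1-\widehat P_{ij}}{\widehat P_{ij}}.\nonumber
\end{align}
If any step is undefined, or if $\hat\sigma^2\le0$, set $\hat\kappa=0$ and $\hat\sigma=1$.

\begin{theorem}[Asymptotic Normality]\label{thm:main}
Assume (A1)--(A3). Let $h=\tau_n\,n^{-2/(2s+p+5)}$ with $1/\log n\le\tau_n\le1$, and put
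\[
\bar\sigma_n=|\nabla\kappa(z_1)|\,n^{-1/2}+\tau_n^{-(p+5)/2}\varrho_n .
\]
Then $\hat\kappa-\kappa(z_1)=O_P(\bar\sigma_n)$, and $c\bar\sigma_n\le\hat\sigma\le C\bar\sigma_n$ with high probability. If also $\tau_n\to0$, then
\[
\sup_{\cP}\;\sup_{t\in\R}\;\Bigl|\Pr\Bigl(\frac{\hat\kappa-\kappa(z_1)}{\hat\sigma}\le t\Bigr)-\Pr\bigl(N(0,1)\le t\bigr)\Bigr|\longrightarrow0 .
\]
\end{theorem}

The proof is in Section~\ref{pf:main}. Taking $\tau_n=1$ gives \eqref{eq:rate}. The first term of $\bar\sigma_n$ is the cost of locating node $1$, and the second is the cost of learning the curvature function. For $s>(p+5)/2$ the confidence intervals have length $O_P(n^{-1/2})$. They remain valid where $\nabla\kappa(z_1)=0$, and there they shrink faster automatically.

On a manifold of constant curvature, $\nabla\kappa=0$ and (A1) holds for every $s$ with a suitable $L$. The standard error is then $O_P(n^{-1+\varepsilon})$ once $s$ is chosen large. The error $1/\ell$ of the clique estimator is of larger order than $n^{-1/2}$.

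\subsection{Limits on Bias and Variance in Curvature Estimation}

Let $\cP_\gamma$ consist of the models in $\cP$ with $|\nabla\kappa(z_1)|\le\gamma$.

\begin{theorem}[Lower Bound]\label{thm:lower}
Suppose that $L$ is large enough in terms of $p$ and $s$. There is $c>0$ such that, for all large $n$ and all $\gamma\in[0,1]$,
\[
\inf_{\tilde\kappa}\;\sup_{\cP_\gamma}\;\Pr\bigl(|\tilde\kappa-\kappa(z_1)|\ge c\,(\gamma n^{-1/2}+\varrho_n)\bigr)\ge\tfrac13 ,
\]
where the infimum is over all, possibly randomized, estimators.
\end{theorem}

The proof is in Section~\ref{pf:lower}. Together with Theorem~\ref{thm:main}, this identifies the minimax rate on $\cP_\gamma$ as $\gamma n^{-1/2}+\varrho_n$, with no logarithmic factor. A single estimator attains it for all $\gamma$. On $\cP$ the rate is $n^{-1/2}$ for $s\ge(p+5)/2$, and it is $\varrho_n$ for $(p+1)/2\le s<(p+5)/2$.

\subsection{Position and Distance Estimation in Latent Distance Models}\label{sec:pilot}

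Split nodes $2,\dots,n$ by index into five batches $V_0,\dots,V_4$ of nearly equal size.

\textbf{Rough Distances.} The first step uses only ties with an endpoint in $V_0$. For all nodes $i,j,k$ put
\begin{gather*}
\pi_i=\frac1{|V_0|}\sum_{a\in V_0}A_{ia},\qquad \Gamma_{ik}=\frac{\sum_{a\in V_0}A_{ia}A_{ka}}{|V_0|\,\pi_i\pi_k},\\
T_i=\Bigl\{j\in V_0:\max_{k\ne i,j}|\Gamma_{ik}-\Gamma_{jk}|\le\frac1{\log n}\Bigr\},\\
\check P_{ij}=\pi_i\pi_j\,\frac{\sum_{a\in T_i,\,a'\in T_j}A_{aa'}}{\sum_{a\in T_i,\,a'\in T_j}\pi_a\pi_{a'}},\qquad \check d_{ij}=\frac12\log\frac{\check P_{ii}\check P_{jj}}{\check P_{ij}^2}.
\end{gather*}

\begin{lemma}\label{lem:rough}
Put $P_{ii}=e^{2\nu_i}$. With high probability, $|\check P_{ij}/P_{ij}-1|$ and $|\check d_{ij}-d(Z_i,Z_j)|$ are at most $C(\log n)^{-1/(p+2)}$ for all $i,j$.
\end{lemma}

\textbf{Coordinates.} Let $e_0,\dots,e_p\in\R^p$ be unit vectors forming a regular simplex, so that $\sum e_k=0$ and $\frac p{p+1}\sum e_ke_k^\top=I$. For small constants $\vartheta$ and $R$, take the first tuple of nodes $l_0,\dots,l_p\in V_1$ with
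\[
|\check d_{1l_k}-R|\le\vartheta R,\qquad \bigl|\check d_{l_kl_{k'}}-R|e_k-e_{k'}|\bigr|\le\vartheta R\qquad\text{for all }k,k'.
\]
Split each landmark set $\Lambda_k=\{a\in V_1:\check d_{al_k}\le\vartheta R\}$ into $\Lambda_k'$ and $\Lambda_k''$ by independent fair coins. Call $i\in\{1\}\cup V_2\cup V_3\cup V_4$ \emph{retained} if $\check d_{1i}\le10r$. For retained $i$, let $S'_{ik}$ and $S''_{ik}$ be its numbers of ties to $\Lambda'_k$ and $\Lambda''_k$, divided by $n$. Define
\begin{gather*}
\bar x_i=\frac p{p+1}\sum_ke_k\log\frac{S'_{ik}}{S'_{1k}},\qquad \hat x_i=\frac p{p+1}\sum_ke_k\log\frac{S''_{ik}}{S'_{1k}},\qquad \hat\alpha_i=\frac1{p+1}\sum_k\log S''_{ik},\\
\widehat\Omega=\Bigl(\frac p{p+1}\Bigr)^2\sum_ke_ke_k^\top\,\frac{\sum_{a\in\Lambda_k''}\check P_{1a}(1-\check P_{1a})}{\bigl(\sum_{a\in\Lambda_k''}\check P_{1a}\bigr)^2}.
\end{gather*}
The corresponding unobserved quantities are
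\[
\psi_k(z)=\frac1n\sum_{a\in\Lambda''_k}e^{\nu_a-d(z,Z_a)},\qquad \Psi(z)=\frac p{p+1}\sum_ke_k\log\frac{\psi_k(z)}{S'_{1k}},\qquad U_{ik}=\frac{S''_{ik}}{e^{\nu_i}\psi_k(Z_i)}-1,
\]
together with $x_i=\Psi(Z_i)$, $\phi=\frac1{p+1}\sum_k\log\psi_k\circ\Psi^{-1}$ and $\alpha_i=\nu_i+\phi(x_i)$.

\begin{lemma}\label{lem:chart}
One can choose $\vartheta,R,r,C_0$, depending only on $(p,s,L)$, so that the following holds with high probability. The sets $\Lambda''_k$ are disjoint, have at least $cn$ members, and lie at distance at least $R/2$ from $z_1$. The map $\Psi$ is a chart on the ball of radius $40r$ about $z_1$, and its image contains $B_{25r}$. In this chart $(g,\phi)$ is admissible, and \eqref{eq:chartmodel} holds for retained nodes with $(x_i,x_j)$ in a fixed neighborhood of $X\times Y$. For all retained $i$, we have $|\bar x_i-x_i|+|U_i|\le C\epsilon$ and
\begin{equation}\label{eq:linear}
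\hat x_i-x_i=\frac p{p+1}\sum_ke_kU_{ik}+O(\epsilon^2),\qquad \hat\alpha_i-\alpha_i=\frac1{p+1}\sum_kU_{ik}+O(\epsilon^2).
\end{equation}
\end{lemma}

The landmark sets have fixed diameter. They need not concentrate at points as cliques do, because curvature can be computed in any chart.

\textbf{A Pilot Metric.} Fix a $1/n$-net $\mathcal N$ of $X\times Y$ of polynomial size. Fix also a finite family of admissible pairs whose adjusted distances approximate every admissible one within $1/n$ on $X\times Y$. Such a family exists by the Arzel\`a--Ascoli theorem.

For $m=2,3,4$, let $\cI_m$ and $\cJ_m$ be the retained nodes of $V_m$ with $\bar x_i\in X$ and $\bar x_i\in Y$, respectively. Start from $\widehat D_1=0$. In round $m$ put
\[
\widehat P_{ij}=\exp\{\hat\alpha_i+\hat\alpha_j-\widehat D_{m-1}(\hat x_i,\hat x_j)\},\qquad (i,j)\in\cI_m\times\cJ_m.
\]
For $m=2,3$, let $\widehat D_m$ be the adjusted distance $D'$ in the finite family that minimizes
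\[
\max_{(x,y)\in\mathcal N}\Bigl|e^{\widehat D_{m-1}(x,y)-D'(x,y)}-\sum_{i\in\cI_m,\,j\in\cJ_m}\ell_i^b(x)\,\ell_j^b(y)\,\frac{A_{ij}}{\widehat P_{ij}}\Bigr|,
\]
with the weights $\ell^b$ computed from $\cI_m$ and $\cJ_m$. The pilot $(\hat g,\hat\phi)$ is the pair chosen in round $3$. Thus $\widehat D=\widehat D_3$, and Section~\ref{sec:estimate} is round $4$, with $\cI=\cI_4$ and $\cJ=\cJ_4$.

\begin{lemma}\label{lem:pilot}
With high probability, $\|D-\widehat D\|_{C^1(X\times Y)}\le Cb^{s+1}$.
\end{lemma}

The three lemmas are proved in Sections~\ref{pf:rough}--\ref{pf:pilot}.

\section{Application: Testing for Differences in Curvature}\label{sec:test}

Fix $J\ge2$ nodes with positions $z_1,\dots,z_J$. Suppose that the other positions are iid from $F_Z$, that (A3) holds, and that the conditions on $\M$ and $F_Z$ in (A1) and (A2) hold at each $z_j$. Divide the other nodes by index into $J$ groups of nearly equal size. Compute $\hat\kappa_j$ and $\hat\sigma_j$ from the subnetwork formed by node $j$ and group $j$, with $\tau_n\to0$. Put
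\[
Q=\min_{t\in\R}\sum_{j=1}^J\frac{(\hat\kappa_j-t)^2}{\hat\sigma_j^2}.
\]

\begin{corollary}\label{cor:test}
If $\kappa(z_1)=\dots=\kappa(z_J)$, and in particular if $\M$ has constant curvature, then $Q\to_d\chi^2_{J-1}$. If $\max_{j,j'}|\kappa(z_j)-\kappa(z_{j'})|$ is of larger order than $n^{-1/2}+\tau_n^{-(p+5)/2}\varrho_n$, then $Q\to\infty$ in probability.
\end{corollary}

The proof is in Section~\ref{pf:test}. The test of \citet{wrm} compares curvature bounds from approximate midpoints, and they report that it is conservative when these midpoints are poor. The test based on $Q$ has exact asymptotic level.

\section{Discussion}\label{sec:discussion}

The curvature at a single node can be estimated, with valid standard errors, without assuming a form for the latent manifold. Once $s>(p+5)/2$, the worst-case error comes from locating the node.

The results have limits. They concern the dense model \eqref{eq:model} with bounded support and bounded gregariousness, and \citet{wrm} do not impose these two bounds. The estimator uses $(p,s,L)$. Its pilot searches a large finite family, so we make no claim of computational efficiency. We prove optimality of the rate but not of the variance constant, and we do not treat $s<(p+1)/2$. For $p\ge3$ our target is an average over tangent planes, and inference for an individual plane remains open.

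\appendix
\section{Proofs of Theorems}

We use the standard interpolation inequality on a fixed bounded Lipschitz domain: for integers $0\le k<t$,
\begin{equation}\label{eq:interp}
\|\partial^kf\|_\infty\le C\|f\|_\infty^{1-k/t}\|f\|_{C^t}^{k/t}.
\end{equation}
Note that $s\ge3/2$, so $C^s$ functions are continuously differentiable.

\subsection{Proof of Theorem~\ref{thm:equation}}\label{pf:equation}

Geometric notions refer to $g_0$, whose volume element is $dV$.

\textbf{Step 1: The filter.} The function $\Phi$ is smooth and even, and for $t\ge0$,
\begin{equation}\label{eq:decay}
|\Phi(t)|+(1+t)|\Phi'(t)|\le C(1+t)^{-p-2}.
\end{equation}
To see this, split \eqref{eq:filter} by a smooth dyadic partition. The part supported away from $\omega=0$ gives a Schwartz function. By rescaling and integration by parts, the part with $|\omega|\asymp2^{-j}$, $j\ge0$, contributes at most $C2^{-j(p+2)}(1+2^{-j}t)^{-p-4}$ to $\Phi$, and $2^{-j}$ times this to $\Phi'$. Summing over $j$ gives \eqref{eq:decay}.

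Write $\mathcal LK=\partial^2K-(\tr\partial^2K)I$. For $\theta$ uniform on $S^{p-1}$ and $x\in\R^p$, we claim that
\begin{equation}\label{eq:fbp}
\E\bigl[\Phi(|x-(x\cdot\theta)\theta|)\,\theta\theta^\top\bigr]=\mathcal LK(x).
\end{equation}
Write \eqref{eq:filter} as an integral over $\theta^\perp$ in polar coordinates $\omega=\rho\theta'$. Then $(\theta,\theta')$ is a uniform orthonormal pair, and $\E[\theta\theta^\top\mid\theta']=(I-\theta'\theta'^\top)/(p-1)$. The left side of \eqref{eq:fbp} therefore equals
\[
|S^{p-1}|\int_0^\infty\rho^{p+1}\widetilde K(\rho)\,\E\bigl[e^{i\rho\theta'\cdot x}(I-\theta'\theta'^\top)\bigr]d\rho=\int_{\R^p}e^{i\omega\cdot x}(|\omega|^2I-\omega\omega^\top)\widetilde K(|\omega|)\,d\omega,
\]
which is $\mathcal LK(x)$.

\textbf{Step 2: The moments of $\lambda$.} We have
\[
\E_v[v\otimes v]=\frac{g_0}p,\qquad \E_v[\Xi(v,v)\,v\otimes v]=\frac{2\Xi+(\tr\Xi)g_0}{p(p+2)}.
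\]
These identities, and the fact that $\lambda$ is even in $v$, give
\begin{equation}\label{eq:moments}
\E_v[\lambda\,v\otimes v]=\Sigma,\qquad \E_v[\lambda\,v]=0 .
\end{equation}
For $x\in X$, (B1) shows that all points at distance between $4r$ and $5r$ from $x$ lie in $Y$. The substitution $\xi=\log_xy$ thus gives, for bounded $f$,
\begin{equation}\label{eq:polar}
\iint_{X\times Y}f(x,v(x,y))\,\mu(x,y)\,dy\,dx=\int_X\E_v[f(x,v)]\,dV .
\end{equation}

Call a field \emph{small} if it is supported in $B_{Ch}$, is $O(h^{-p-1})$, and has continuous first derivatives that are $O(h^{-p-2})$. We show that $\Xi$ is small. Use the orthonormal frame given by the columns of $g_0(x)^{-1/2}$, and put $K_h=h^{-p}K(\cdot/h)$.

The Christoffel symbols and $\Ric$ are bounded in $C^s$, and $Gg_0(x)^{-1/2}-I$ is bounded in $C^{s+1}$ and vanishes at $0$. Hence $\Sigma(x)-\mathcal LK_h(Gx)$ is small. By \eqref{eq:fbp}, $\E_v[\lambda_0\,v\otimes v]=\chi(x)\,\mathcal LK_h(\tilde u(x))$, where $\tilde u=g_0^{1/2}u$. Since $|\tilde u(x)|=d_{g_0}(x,0)$, this is supported in $B_{Ch}$, where $\chi=1$. Also $\tilde u(x)=Gx+O(|x|^2)$ and $\partial\tilde u(x)=G+O(|x|)$. Thus $\mathcal LK_h(\tilde u(x))-\mathcal LK_h(Gx)$ is small, and so is $\Xi$.

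\textbf{Step 3: The size of $w$.} The field $u$ is the gradient of $|u|^2/2=d_{g_0}(\cdot,0)^2/2$. Hence $H=\nabla u$ is symmetric and $Hu=u$. Since $H$ is Lipschitz and equals $I$ at the origin, $\|H-I\|\le C|u|$.

Along a geodesic with unit velocity $v$, the covariant derivative of $u-\langle u,v\rangle v$ is the component of $(H-I)v$ orthogonal to $v$. For $u\ne0$, let $v'$ be the component of $v$ orthogonal to $u$. Then $(H-I)v=(H-I)v'$ and $|u||v'|=\zeta$. The covariant derivative therefore has norm at most $C\zeta$, and this also holds when $u=0$. By \eqref{eq:decay}, both $\lambda_0$ and its derivative along geodesics are $O((h+\zeta)^{-p-2})$.

For fixed $y$, the integral curves of $v(\cdot,y)$ are unit-speed geodesics, and $\mu v$ has bounded first derivatives. Furthermore $\Xi$ is small and $\zeta\le Ch$ on its support. Consequently
\begin{equation}\label{eq:pointwise}
|\lambda|+|w|\le C(h+\zeta)^{-p-2},\qquad \zeta=\zeta(x,v(x,y)).
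\end{equation}

We next record a \emph{tube property}. For $y\in Y$, let $\mathcal G_y$ be the geodesic through $y$ and $0$, followed for length $10r$ on each side of $y$. Suppose that the corresponding geodesic through $y$ and $x\in X$ passes within $t$ of $0$. Since $\log_y$ is Lipschitz and $|\log_y0|\ge1.8r$, the lines spanned by $\log_yx$ and $\log_y0$ make an angle $O(t)$. Since $\exp_y$ is Lipschitz, $x$ lies within $Ct$ of $\mathcal G_y$.

The point $\exp_x(-\langle u,v\rangle v)$ lies on the geodesic through $y$ and $x$, at length at most $9.9r$ from $y$. It is within $C\zeta$ of $\exp_x(-u)=0$. The tube property gives the first of the two volume bounds
\[
|\{x\in X:\zeta\le t\}|\le Ct^{p-1},\qquad |\{y\in Y:\zeta\le t\}|\le C\min\{1,(t/|x|)^{p-1}\}.
\]
The second holds because $\zeta=|u|\sin\angle(u,v)$ and $\exp_x$ is Lipschitz. Summing \eqref{eq:pointwise} over $\{\zeta\le h\}$ and the shells $\{2^jh<\zeta\le2^{j+1}h\}$ yields
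\[
\int_X(|\lambda|+|w|)\,dx\le Ch^{-3},\qquad \int_Xw^2dx\le Ch^{-p-5},\qquad \int_Y|w|\,dy\le Ch^{-3}(h+|x|)^{1-p}.
\]
All the stated bounds on $w$ follow, since $\int_X(h+|x|)^{2-2p}dx\le Ch^{2-p}\log(1/h)$.

\textbf{Step 4: Linearization.} Put $q=g-g_0$ and $\Delta=D-D_0$. For $x\in X$, the covectors $\partial_xd_g(x,y)$, $y\in Y$, fill the unit sphere of $g$. Hence
\[
\max_{y\in Y}\;\xi\cdot\partial_xD(x,y)=|\xi|_g+\xi\cdot\partial\phi(x),\qquad \xi\in\R^p.
\]
Subtract the same identity for $D_0$, and take even and odd parts in $\xi$. This gives $|q|+|\partial(\phi-\phi_0)|\le C\delta$ on $X$. By \eqref{eq:interp},
\begin{equation}\label{eq:q}
|\partial^kq|\le C\delta^{1-k/(s+1)}\quad\text{on }X,\qquad k=0,1,2.
\end{equation}

The derivative of scalar curvature at $g_0$ in the direction $q$ is $\nabla^a\nabla^bq_{ab}-\nabla^a\nabla_a\tr q-\langle\Ric,q\rangle$ \citep[Theorem 1.174]{besse}. In coordinates, $\Scal_g$ is a sum of terms linear in $\partial^2g$ and terms quadratic in $\partial g$, with coefficients smooth in $g$. By \eqref{eq:q}, the Taylor remainder is at most
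\[
C\bigl(|q||\partial^2q|+|\partial q|^2+|q|^2\bigr)\le C\delta^{2s/(s+1)}.
\]
Multiply the expansion by $k_h$ and integrate by parts. Since $(\kappa_g-\kappa_{g_0})\sqrt{\det g_0}$ is bounded in $C^s$, the moment conditions on $K$ give
\begin{equation}\label{eq:adjoint}
p(p-1)\{\kappa_g(0)-\kappa_{g_0}(0)\}=\int_X\langle\Sigma,q\rangle\,dV+O\bigl(h^s+\delta^{2s/(s+1)}\bigr).
\end{equation}

We have $\partial_xd_g=g_0v+\partial_x\Delta-\partial(\phi-\phi_0)$ with $v=v(x,y)$. Expanding the eikonal equation $(\partial_xd_g)^\top g^{-1}\partial_xd_g=1$ gives
\[
q(v,v)=2v\cdot\partial_x\Delta-2v\cdot\partial(\phi-\phi_0)(x)+O(\delta^2).
\]
Integrate this against $\lambda\mu$, and apply \eqref{eq:polar} and \eqref{eq:moments}. The term in $\phi-\phi_0$ vanishes, leaving
\[
\int_X\langle\Sigma,q\rangle\,dV=2\iint\lambda\mu\,v\cdot\partial_x\Delta+O(h^{-3}\delta^2)=p(p-1)\iint w\Delta+O(h^{-3}\delta^2).
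\]
There is no boundary term because $\lambda$ vanishes near $\partial X$. Combining this with \eqref{eq:adjoint} proves \eqref{eq:curv}.\qed

\subsection{Proof of Lemma~\ref{lem:rough}}\label{pf:rough}

By (A2), the support of $F_Z$ can be covered by $O(t^{-p})$ balls of radius $t$. Chernoff's inequality and a union bound give the following \emph{counting property} with high probability, for a suitable $\eta_0=C(\log n/n)^{1/p}$. For $\eta_0\le t\le c$, each ball of radius $t$ centered on the support contains at least $cnt^p$ positions from each batch. It contains at most $Cnt^p$ positions if its center is within a fixed small distance of $z_1$.

Write $d_{ij}=d(Z_i,Z_j)$ and define
\[
c_i=\frac1{|V_0|}\sum_{a\in V_0}e^{\nu_a-d_{ia}},\qquad f_i=\frac{e^{-d(Z_i,\cdot)}}{c_i},\qquad \langle f,f'\rangle=\frac1{|V_0|}\sum_{a\in V_0}e^{2\nu_a}f(Z_a)f'(Z_a).
\]
Then $c_i\in[e^{-2L},1]$, the $f_i$ are uniformly bounded and Lipschitz, and $|c_i-c_j|+\|f_i-f_j\|_\infty\le Cd_{ij}$. By Hoeffding's inequality, with high probability $\pi_i=e^{\nu_i}c_i+O(\epsilon)$ and $\Gamma_{ik}=\langle f_i,f_k\rangle+O(\epsilon)$ for all $i\ne k$. So $T_i$ contains every $j\in V_0$ with $d_{ij}\le c/\log n$, and $|T_i|\ge cn/(\log n)^p$.

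Conversely, let $j\in T_i$. Choose $k,k'\notin\{i,j\}$ with $d_{ik},d_{jk'}\le\eta_0$. Then
\[
\|f_i-f_j\|^2=\langle f_i-f_j,f_k-f_{k'}\rangle+O(\eta_0)\le C/\log n .
\]
If $c_i\le c_j$, then $(f_i-f_j)(Z_i)\ge(1-e^{-d_{ij}})/c_j\ge cd_{ij}$. Otherwise the same holds with $i$ and $j$ exchanged. The Lipschitz and counting properties then give $\|f_i-f_j\|^2\ge cd_{ij}^{p+2}$, unless $d_{ij}\le C\eta_0$. In either case $d_{ij}\le t_n:=C(\log n)^{-1/(p+2)}$.

It follows that
\[
\frac{P_{aa'}}{\pi_a\pi_{a'}}=\{1+O(t_n)\}\frac{P_{ij}}{\pi_i\pi_j}\qquad\text{for }a\in T_i,\ a'\in T_j.
\]
Hoeffding's inequality and a union bound over $4^n$ pairs of sets show that, with high probability, $|\sum_{T\times T'}(A_{aa'}-P_{aa'})|\le Cn^{3/2}$ for all $T,T'\subset V_0$. This is $o(t_n|T_i||T_j|)$, which proves the bound on $\check P$. The bound on $\check d$ follows from $d_{ij}=\frac12\log(P_{ii}P_{jj}/P_{ij}^2)$.\qed

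\subsection{Proof of Lemma~\ref{lem:chart}}\label{pf:chart}

In the chart of (A1), the geodesic equation has coefficients bounded in $C^{s+1}$. Regular dependence on initial data and the inverse function theorem give a fixed neighborhood of $z_1$ on which short geodesics minimize length and $\exp$ and $\log$ are bounded in $C^{s+1}$. As in Section~\ref{sec:identify}, $d^2$ is bounded in $C^{s+2}$ there. The Ricci tensor is bounded in $C^s$.

Given $\vartheta$, take $R$ so small that the ball of radius $3R$ about $z_1$ lies in this neighborhood and $\log_{z_1}$ distorts distances on it by a factor within $1\pm\vartheta/10$. Identify the tangent space at $z_1$ isometrically with $\R^p$. By Lemma~\ref{lem:rough}, nodes within $\eta_0$ of the points $\exp_{z_1}(Re_k)$ qualify as $l_0,\dots,l_p$. So a qualifying tuple exists.

For any qualifying tuple, the vectors $R^{-1}\log_{z_1}Z_{l_k}$ have Gram matrix within $O(\vartheta)$ of that of the $e_k$. By compactness, after an orthogonal transformation they are arbitrarily close to the $e_k$ when $\vartheta$ is small. The same is then true of the unit vectors at $z_1$ pointing to the members of $\Lambda_k$. In particular the $\Lambda_k$ are disjoint and lie at distance between $3R/4$ and $2R$ from $z_1$. The counting property and Hoeffding's inequality for the coins give $|\Lambda''_k|\ge cn$.

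The gradient of $\log\psi_k$ at $z_1$ is a convex combination of the unit vectors just described. Since $\frac p{p+1}\sum e_ke_k^\top=I$, we can fix $\vartheta$ so that the differential of $\Psi$ at $z_1$ is within $1/100$ of a linear isometry. On the ball of radius $R/2$ about $z_1$ we have $\psi_k\ge c$, and $\log\psi_k$ is bounded in $C^{s+2}$. The inverse function theorem now provides $r\le R/100$ with three properties. The map $\Psi$ is a diffeomorphism on the ball of radius $40r$, with inverse bounded in $C^{s+2}$. Its image contains the Euclidean ball of radius $30r$ about $x_1$. The inequalities between $|\xi|$ and $|\xi|_g$ in (B1) hold.

Hoeffding's inequality, applied to the coins and then to the ties, shows that with high probability
\[
S'_{ik}=e^{\nu_i}\psi_k(Z_i)+O(\epsilon),\qquad S''_{ik}=e^{\nu_i}\psi_k(Z_i)+O(\epsilon)
\]
for all retained $i$ and all $k$. Expanding the logarithms and using $\sum e_k=0$ gives $|\bar x_i-x_i|+|U_i|\le C\epsilon$ and \eqref{eq:linear}. In particular $x_1=O(\epsilon)$, so the image of $\Psi$ contains $B_{25r}$.

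The transformation rules for $g$, $\Ric$, $\exp$ and $\log$ involve at most first derivatives of $\Psi$ and its inverse. Hence (B1) and (B2) hold for a suitable $C_0$. The geodesics in (B2) stay in $B_{25r}$ and minimize length in $\M$, so $d_g$ agrees with $d$ near $X\times Y$. This gives \eqref{eq:chartmodel}.\qed

\subsection{Proof of Lemma~\ref{lem:pilot}}\label{pf:pilot}

\textbf{Step 1: Regression weights.} Let $t\in\{b,\eta\}$, so that $\eta_0+\epsilon=o(t)$. The ball of radius $t$ about $x\in X$ meets $X$ in a set containing a ball of radius $t/2$. Consider a polynomial in $(\cdot-x)/t$ of the given degree with unit coefficient vector. By equivalence of norms, it exceeds $c$ in absolute value on a ball of radius $ct$ inside that set.

All nodes of $V_m$ that the chart places in $X\cup Y$ are retained, since their distance from $z_1$ is at most $7.7r+o(1)$. By the counting property, the least squares Gram matrix therefore has smallest eigenvalue at least $cnt^p$, and at most $Cnt^p$ nodes enter the fit. The same holds on $Y$. Hence
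\begin{equation}\label{eq:ell}
|\ell^t_i(x)|\le\frac{C}{nt^p}\mathbf 1\{|\bar x_i-x|\le t\},\qquad \sum_i|\ell_i^t(x)|\le C,\qquad \int|\ell_i^t|\le\frac Cn,
\end{equation}
and likewise for $\ell^t_j$. The weights reproduce polynomials of degree $\lceil s\rceil+1$. For $f$ bounded in $C^{s+2}$ near $X\times Y$, Taylor's theorem gives
\begin{equation}\label{eq:reproduce}
\sum_{i,j}\ell_i^t(x)\ell_j^t(y)f(\bar x_i,\bar x_j)=f(x,y)+O(t^{s+2}).
\end{equation}

\textbf{Step 2: Residuals.} Let $\cF_m$ be generated by the latent variables, the coins, the ties meeting $V_0\cup\bigcup_k\Lambda'_k$, and the ties used in rounds before $m$. The chart, the $\bar x_i$, the sets $\cI_m,\cJ_m$ and the function $\widehat D_{m-1}$ are $\cF_m$-measurable. Given $\cF_m$, the variables $U_{ik}$ for $i\in\{1\}\cup\cI_m\cup\cJ_m$, and $A_{ij}$ for $(i,j)\in\cI_m\times\cJ_m$, depend on disjoint sets of unused ties. They are therefore independent. Each $U_{ik}$ is a sum of at most $n$ independent centered terms bounded by $C/n$.

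Put $\Delta=D-\widehat D_{m-1}$ and $\delta_{m-1}=\|\Delta\|_{C^1(X\times Y)}$. Then
\[
\log\frac{P_{ij}}{\widehat P_{ij}}=-\Delta(x_i,x_j)-(\hat\alpha_i-\alpha_i)-(\hat\alpha_j-\alpha_j)+\widehat D_{m-1}(\hat x_i,\hat x_j)-\widehat D_{m-1}(x_i,x_j).
\]
Taylor expansion at $(\bar x_i,\bar x_j)\in X\times Y$ gives $\Delta(x_i,x_j)=\Delta(\bar x_i,\bar x_j)+O(\epsilon\delta_{m-1}+\epsilon^2)$. With \eqref{eq:linear}, we obtain for $m=2,3,4$
\begin{equation}\label{eq:residual}
\frac{A_{ij}}{\widehat P_{ij}}=e^{-\Delta(\bar x_i,\bar x_j)}+\frac{A_{ij}-P_{ij}}{\widehat P_{ij}}+\beta_{ij}\cdot U_i+\beta'_{ij}\cdot U_j+O(\epsilon\delta_{m-1}+\epsilon^2),
\end{equation}
where the vectors $\beta_{ij},\beta'_{ij}$ are bounded and $\cF_m$-measurable, and $\widehat P_{ij}\ge c$.

\textbf{Step 3: Two rounds.} Let $m\in\{2,3\}$, and sum \eqref{eq:residual} against $\ell_i^b(x)\ell_j^b(y)$. By \eqref{eq:ell}, $\sum_i\ell^b_i(x)^2\le C/(nb^p)$. Apply Hoeffding's inequality to the terms in $U$ given $\cF_m$, and to the terms in $A_{ij}-P_{ij}$ given $\cF_m$ and $U$. With high probability, both sums are at most $C\sqrt{\log n}/(nb^p)\le Cb^{s+2}$ throughout $\mathcal N$.

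Since $\epsilon^2\le b^{s+2}$, \eqref{eq:reproduce} shows that the smoothed ratios are within $C(b^{s+2}+\epsilon\delta_{m-1})$ of $e^{-\Delta}$ on $\mathcal N$. The finite family has a member within $1/n$ of $D$, and adjusted distances are uniformly bounded and Lipschitz. The definition of $\widehat D_m$ and \eqref{eq:interp} thus give
\[
\|D-\widehat D_m\|_\infty\le C(b^{s+2}+\epsilon\delta_{m-1}),\qquad \delta_m\le C(b^{s+2}+\epsilon\delta_{m-1})^{(s+1)/(s+2)} .
\]
From $\delta_1\le C$ we get $\epsilon\delta_2\le C(\epsilon b^{s+1}+\epsilon^{2-1/(s+2)})$. Now $\epsilon^2=b^{s+p+2}\le b^{s+4}$, so $\epsilon\le b$ and $\epsilon^{2-1/(s+2)}\le b^{s+3}$. Hence $\epsilon\delta_2\le Cb^{s+2}$, and $\delta_3\le Cb^{s+1}$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

We work on the high-probability events of Lemmas~\ref{lem:rough}--\ref{lem:pilot}. Conditional distributions are taken given $\cF=\cF_4$, which determines $W_{ij}$ and $\hat\gamma$. Put $\Delta=D-\widehat D$, $\delta=\delta_3\le Cb^{s+1}$, and
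\[
\sigma_h=n^{-1}h^{-(p+5)/2}=\tau_n^{-(p+5)/2}\varrho_n\ge\varrho_n .
\]

\textbf{Step 1: Comparison of rates.} We claim that $\eta=o(h)$ and
\begin{equation}\label{eq:small}
h^{-3}\bigl(\epsilon^2+b^{2s+2}+\eta^{s+2}\bigr)+b^{2s}+\epsilon^{\min(s,2)}+\epsilon\,b^{(s-1)^2/s}=o(\varrho_n).
\end{equation}
Each comparison is a strict inequality between powers of $n$, so logarithms and $\tau_n$ can be ignored. Recall that $2\le p\le2s-1$. The claim $\eta=o(h)$ requires $p<2s+5$. The first three terms of \eqref{eq:small} require, in order,
\[
p>1,\qquad s^2+2s>2p+1,\qquad (s+2)(2s+5)>p(s+4).
\]
The second holds since $s^2+2s-(4s-1)=(s-1)^2>0$. The third holds since $2s^2+9s+10>(2s-1)(s+4)$. The term $b^{2s}$ requires $s+p+2<2s+p+5$. The next term requires $2s/(2s+p+5)<\min(s/2,1)$, which is clear. The last term requires
\[
\frac{(s-1)^2/s}{s+p+2}>\frac{s-(p+5)/2}{2s+p+5},
\]
which follows from $(s-1)^2/s>\max(0,s-2)$.

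\textbf{Step 2: The discrete weights.} By \eqref{eq:ell} and the Cauchy--Schwarz inequality,
\[
W_{ij}^2\le\frac C{n^2}\iint w^2\,|\ell^\eta_i\ell^\eta_j|,\qquad \Bigl(\sum_j|W_{ij}|\Bigr)^2\le\frac Cn\int|\ell^\eta_i(x)|\Bigl(\int|w|\,dy\Bigr)^2dx,
\]
and symmetrically in $j$. Theorem~\ref{thm:equation} now gives
\begin{gather}
\max|W_{ij}|\le Cn^{-2}h^{-p-2},\qquad \sum|W_{ij}|\le Ch^{-3},\qquad \sum W_{ij}^2\le C\sigma_h^2,\label{eq:W1}\\
\frac1n\sum_i\Bigl(\sum_j|W_{ij}|\Bigr)^2+\frac1n\sum_j\Bigl(\sum_i|W_{ij}|\Bigr)^2\le C\sigma_h^2\,h\log(1/h).\label{eq:W2}
\end{gather}

We also need a lower bound. Let $f_0(x)=(\tr\partial^2K)(Gx/h)$, and let $f(x,y)$ be the integral of $f_0$ along the minimizing $\hat g$-geodesic from $y$ to $x$. Such a geodesic spends length $O(h)$ in the support of $f_0$, and it depends on its endpoints in a Lipschitz way. Hence $|f|\le Ch$ and $|\partial f|\le C$. Moreover $v\cdot\partial_xf=f_0(x)$. Integration by parts, \eqref{eq:polar} and \eqref{eq:moments} give
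\[
\iint wf=\frac2{p(p-1)}\int f_0\,\tr\Sigma\,dV=-\frac2p\,h^{-2}\Bigl\{\int(\tr\partial^2K)^2+O(h)\Bigr\}.
\]
The last integral is positive, since $K$ has compact support and is not zero. The regression weights reproduce constants, so $\sum W_{ij}f(\bar x_i,\bar x_j)=\iint wf+O(\eta h^{-3})$. This sum is therefore at least $ch^{-2}$ in absolute value.

By the tube property, $f(\bar x_i,\bar x_j)=0$ unless $\bar x_i$ is within $Ch$ of $\mathcal G_{\bar x_j}$. This tube is covered by $C/h$ balls of radius $h$, so it contains at most $Cnh^{p-1}$ of the $\bar x_i$. Thus $\sum f(\bar x_i,\bar x_j)^2\le Cn^2h^{p+1}$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:W3}
\sum W_{ij}^2\ge c\,h^{-4}/(n^2h^{p+1})=c\sigma_h^2 .
\end{equation}

\textbf{Step 3: Expansion.} Sum \eqref{eq:residual} against $W_{ij}$. By \eqref{eq:W2}, the terms in $U_i$ and $U_j$ have conditional mean zero and variance $o(\sigma_h^2)$. We also have $\max|\widehat P_{ij}/P_{ij}-1|\le C(\epsilon+\delta)$. Conditioning further on $U$ shows that replacing $(A_{ij}-P_{ij})/\widehat P_{ij}$ by $(A_{ij}-P_{ij})/P_{ij}$ costs $o_P(\sigma_h)$. The remainder in \eqref{eq:residual} contributes $O(h^{-3}(\epsilon^2+\delta^2))$. By \eqref{eq:reproduce},
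\[
\sum W_{ij}\bigl(1-e^{-\Delta(\bar x_i,\bar x_j)}\bigr)=\iint w\Delta+O\bigl(h^{-3}(\eta^{s+2}+\delta^2)\bigr).
\]
Put $\kappa_*=\kappa_g-\kappa_{\hat g}$. Theorem~\ref{thm:equation} and \eqref{eq:small} now give
\begin{equation}\label{eq:correction}
\sum W_{ij}\Bigl(1-\frac{A_{ij}}{\widehat P_{ij}}\Bigr)=\kappa_*(0)-\sum W_{ij}\frac{A_{ij}-P_{ij}}{P_{ij}}+O(h^s)+o_P(\sigma_h).
\end{equation}

By \eqref{eq:q}, $|\kappa_*|\le Cb^{s-1}$ on $X$. Since $\kappa_*$ is bounded in $C^s$, \eqref{eq:interp} gives $|\partial\kappa_*|\le Cb^{(s-1)^2/s}$. Both $x_1$ and $\hat x_1$ are $O(\epsilon)$, so \eqref{eq:small} implies
\begin{gather}
\kappa_*(0)-\kappa_*(x_1)=o(\sigma_h),\qquad \kappa_{\hat g}(\hat x_1)-\kappa_{\hat g}(x_1)=\hat\gamma\cdot(\hat x_1-x_1)+o(\sigma_h),\nonumber\\
n^{-1/2}\,|\hat\gamma-\partial\kappa_g(x_1)|=o(\sigma_h).\label{eq:gradient}
\end{gather}
Curvature does not depend on the chart, so $\kappa(z_1)=\kappa_g(x_1)$. Combining these relations with \eqref{eq:estimator}, \eqref{eq:linear} and \eqref{eq:correction} gives
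\begin{equation}\label{eq:final}
\hat\kappa-\kappa(z_1)=M_n+O(h^s)+o_P(\sigma_h),
\end{equation}
where
\[
M_n=\frac p{p+1}\sum_k(\hat\gamma\cdot e_k)\,U_{1k}-\sum W_{ij}\frac{A_{ij}-P_{ij}}{P_{ij}} .
\]

\textbf{Step 4: The normal limit.} Given $\cF$, $M_n$ is a sum of independent centered variables, one for each pair of nodes involved. Its conditional variance $\sigma^2$ is given by the formula for $\hat\sigma^2$ with $P$ in place of $\widehat P$ and $\check P$. All probabilities in that formula lie in $[c,1-c]$, because the corresponding distances are bounded above and away from zero. It follows that $\hat\sigma/\sigma=1+o_P(1)$. By \eqref{eq:W1}, \eqref{eq:W3} and \eqref{eq:gradient},
\[
\sigma\asymp|\hat\gamma|\,n^{-1/2}+\sigma_h\asymp\bar\sigma_n .
\]
Each summand of $M_n/\sigma$ is bounded by $C(n^{-1/2}+n^{-1}h^{-(p-1)/2})$, which tends to zero. By the Berry--Esseen theorem, the conditional distribution function of $M_n/\sigma$ is within a constant multiple of this bound of the standard normal one. Finally, $h^s=\tau_n^{s+(p+5)/2}\sigma_h$. All the assertions now follow from \eqref{eq:final}, since every bound above is uniform over $\cP$.\qed

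\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

Take $\M=\R^p$ with metric $e^{2\varphi}I$, let $F_Z$ be uniform on $B_1$, and set every $\nu_i=-1$. For $L$ large, this model lies in $\cP$ whenever $\|\varphi\|_{C^{s+2}}\le1$ and $|z_1|\le1/2$. Its curvature is
\[
\kappa=-p^{-1}e^{-2\varphi}\bigl\{2\tr\partial^2\varphi+(p-2)|\partial\varphi|^2\bigr\}.
\]
All tie probabilities lie in $[c,e^{-2}]$. Consider two such models, with distances $d_{ij}$ and $d'_{ij}$. Revealing $Z_2,\dots,Z_n$ can only increase the Kullback--Leibler divergence between them, which is therefore at most $C\sum_{i<j}\E(d_{ij}-d'_{ij})^2$. If this is at most $1/8$, Pinsker's inequality bounds the total variation distance by $1/4$. Under one of the two models, any estimator then errs by at least half the difference of the targets with probability at least $3/8$. We construct two pairs in $\cP_\gamma$, using a small constant $a>0$.

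\textbf{Case 1: Changing the manifold.} Let $z_1=0$ and $h=n^{-2/(2s+p+5)}$. Let $f\ge0$ be smooth, supported in $B_1$, and equal to $|x|^2$ near $0$. Compare $\varphi=0$ with $\varphi=ah^{s+2}f(\cdot/h)$. Both models have $\nabla\kappa(0)=0$, and their values of $\kappa(0)$ differ by $4ah^s=4a\varrho_n$.

Since $\varphi\ge0$, distances do not decrease. Using the straight segment as a competing path shows that they increase by at most $Cah^{s+3}$, and not at all if the segment misses $B_h$. For $i,j\ge2$, the segment meets $B_h$ with probability at most $C\,\E\min\{1,(h/|Z_i|)^{p-1}\}\le Ch^{p-1}$. The divergence is thus at most
\[
Ca^2h^{2s+6}(n^2h^{p-1}+n)\le 2Ca^2,
\]
because $n^2h^{2s+p+5}=1$ and $nh^{p-1}\ge1$.

\textbf{Case 2: Moving the node.} Let $f$ be smooth and compactly supported, and equal near $0$ to the cube of the first coordinate. Take $\varphi=a\gamma f$ in both models, so that $|\nabla\kappa|\le Ca\gamma\le\gamma$ everywhere. Compare $z_1=0$ with $z_1=(an^{-1/2},0,\dots,0)$. The targets differ by at least $ca^2\gamma n^{-1/2}$. Only $n-1$ distances change, each by at most $Can^{-1/2}$, so the divergence is at most $Ca^2$.

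Fix $a$ so small that both divergences are at most $1/8$, and use the pair whose targets are farther apart.\qed

\subsection{Proof of Corollary~\ref{cor:test}}\label{pf:test}

The $J$ subnetworks are independent given the latent variables. Condition on all $J$ of the $\sigma$-fields $\cF$ from Section~\ref{pf:main}. The standard deviations $\sigma_j$ are then fixed, and the variables $M_{n,j}/\sigma_j$ are independent and asymptotically standard normal.

Under the null hypothesis, $Q$ is the squared length of the projection of the vector $\bigl((\hat\kappa_j-\kappa(z_j))/\hat\sigma_j\bigr)_j$ onto the orthogonal complement of $(1/\hat\sigma_j)_j$. By \eqref{eq:final}, this vector is within $o_P(1)$ of $(M_{n,j}/\sigma_j)_j$. Since $\hat\sigma_j/\sigma_j\to1$ in probability, the projection is within $o_P(1)$ of the one defined by $(1/\sigma_j)_j$. The latter is conditionally fixed and has rank $J-1$. Hence $Q\to_d\chi^2_{J-1}$.

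The second claim follows from Theorem~\ref{thm:main} and the inequality $Q\ge(\hat\kappa_j-\hat\kappa_{j'})^2/(\hat\sigma_j^2+\hat\sigma_{j'}^2)$ for $j\ne j'$.\qed

\end{document}
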